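\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\supp}{\mathrm{supp}}

\title{Accurate Coresets for Regularized Regression:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accurate coreset is a reweighted sample that reproduces the training loss of every model exactly. Ranjan and Shit state that $\ell_p$ regularized $\ell_p$ regression on $n$ points in $\R^d$, with $p$ even, has an accurate coreset of $O(\sd(\lambda))$ points. Here $\sd(\lambda)$ is the statistical dimension of the tensorized data at the regularization parameter $\lambda$. We show that this statement is false, already for ridge regression: $d/2$ points can be necessary while $\sd(\lambda)$ is arbitrarily small. We then give a short proof of the corrected bound $\min\{d+1,\;2+5\,\sd(\lambda/\sqrt n)\}$, for every even $p$ and within the original running time. The factor $\sqrt n$ is of optimal order. If the loss is averaged over the samples, the original bound follows up to an additive $2$. The proof applies Carath\'eodory's theorem and counts the regularization rows that it discards.
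\end{abstract}

\noindent\textbf{Keywords:} Accurate Coreset $\cdot$ Regularized Regression $\cdot$ Statistical Dimension $\cdot$ Carath\'eodory's Theorem

\section{Introduction}\label{sec:intro}
A coreset replaces a training set by a few weighted samples. Most coresets only approximate the loss. An accurate coreset reproduces it for every model, and one may ask whether regularization allows such a coreset to be smaller.

Let $\*X\in\R^{n\times d}$ have rows $\*x_i^T$, let $\*y\in\R^n$ be the labels, let $p\ge2$ be even and let $\lambda>0$. The loss of a model $\*w\in\R^d$ is $\|\*X\*w-\*y\|_p^p+\lambda\|\*w\|_p^p$. Let $\tilde{\*X}$ be the matrix whose $i^{th}$ row is the flattened $p$-th tensor power of $(\*x_i;y_i)$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, and for $\mu>0$ put
\[
\sd(\mu):=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\mu^2}.
\]
The main result of Ranjan and Shit \cite{rs} (Theorem 3 for $p=2$, Theorem 5 for even $p$) asserts that an accurate coreset with $O(\sd(\lambda))$ data points can be computed in time $O(nd^p+d^{4p}\log n)$. The coreset comes with a reweighted regularization term; Definition \ref{def:coreset} gives the details.

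That assertion is false, so we cannot prove it as printed. We prove a corrected version, using a modified algorithm, and show that the correction to the size is forced. The results are the following.
\begin{itemize}
\item We give datasets on which every accurate coreset has at least $d/2$ points while $\sd(\lambda)$ is arbitrarily small (Theorem \ref{thm:lower}). They rule out every bound $O(1+\sd(\lambda/g(n)))$ with $g(n)=o(\sqrt n)$, whatever the algorithm.
\item We compute an accurate coreset of at most $\min\{d+1,\;2+5\,\sd(\lambda/\sqrt n)\}$ points, deterministically, in time $O(nd^p+d^4\log n)$ (Theorem \ref{thm:main}). One counting argument (Lemma \ref{lem:count}) handles ridge regression and all even $p$ together.
\item For the averaged loss $\frac1n\|\*X\*w-\*y\|_p^p+\lambda\|\*w\|_p^p$, we recover the printed bound in the form $2+5\,\sd(\lambda)$ (Corollary \ref{cor:mean}).
\item The result of \cite{rs} on latent variable models is not affected. We include its brief proof for completeness (Theorem \ref{thm:lvm}).
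\end{itemize}

\section{Preliminary}

\subsection{Notations}
Bold lowercase letters are column vectors and bold uppercase letters are matrices. We write $[n]=\{1,\dots,n\}$, $(\*a;\*b)$ for the concatenation of two vectors, $\*e_j$ for a standard basis vector, and $\supp(\*u)$ for the set of nonzero coordinates of $\*u$. For $\*z\in\R^{d+1}$ and a tuple $\alpha\in[d+1]^p$, put $\*z^\alpha=z_{\alpha_1}\cdots z_{\alpha_p}$. Thus, with $\*z_i=(\*x_i;y_i)$, the $(i,\alpha)$ entry of $\tilde{\*X}$ is $\*z_i^\alpha$. The \emph{class} of a tuple is the set of its rearrangements. The tuples $(j,\dots,j)$ are called \emph{diagonal}. Lists of singular values are padded with zeros where needed.

In running times, $p$ is fixed and $n\ge2$. We count arithmetic operations on real numbers and, as usual, charge $O(m^3)$ for diagonalizing a symmetric $m\times m$ matrix.

\subsection{Related Work}
Three lines of work are relevant here.
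\begin{itemize}
\item \emph{Approximate Coresets.} For approximate ridge regression, sizes governed by the statistical dimension of $\*X$ were obtained by Avron, Clarkson and Woodruff \cite{acw}, and deterministically by Kacham and Woodruff \cite{kw}. Other regularizers are studied in \cite{cds}. These results allow a relative error, and our counterexample does not concern them.
\item \emph{Accurate Coresets.} Exact constructions rest on Carath\'eodory's theorem \cite{car}; see \cite{jmf} for an overview. Its fast implementation by grouping appears in Litterer and Lyons \cite{ll} and in Maalouf, Jubran and Feldman \cite{mjf}, who use it to get $O(d^2)$ points for least squares. The idea of adding one signed regularization row per tensor coordinate, so that these rows take the place of data points, is due to Ranjan and Shit \cite{rs}. We know of no other proof, and no earlier correction, of their size bound.
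\item \emph{Kernel Quadrature.} Hayakawa, Oberhauser and Lyons \cite[Theorem 5]{hol} bound the error of a reweighting by matching the leading spectral coordinates and one more coordinate that measures the residual; see also \cite[Section 5.1]{hay}. Inequality \eqref{eq:drift} below is their estimate in finite dimensions. Bounding a support by the number of tight constraints is also a standard device, as in \cite{bf}. Our contribution to the upper bound is to combine the two, which turns an error estimate into a size bound for an exact coreset.
\end{itemize}

\section{Accurate Coreset}
We use Carath\'eodory's theorem in its conic form. The known proof is included in Appendix \ref{app}.

\begin{theorem}[\cite{car,ll,mjf}]\label{thm:car}
Given $\*b_1,\dots,\*b_n\in\R^m$ and weights $\*u\in\R^n_{\ge0}$, one can compute $\*u'\in\R^n_{\ge0}$ with
\[
\sum_i u'_i\*b_i=\sum_i u_i\*b_i,\qquad \supp(\*u')\subseteq\supp(\*u),\qquad |\supp(\*u')|\le m,
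\]
deterministically, in time $O(nm+m^4\log(2+n/m))$.
\end{theorem}

\subsection{Unified Framework for Regularization Rows}
Consider data rows $\*a_1,\dots,\*a_n\in\R^m$, together with a regularization row $t_j\*e_j$, $|t_j|\ge\lambda$, for every coordinate $j$ but the last. We want to preserve the sum of all these rows while keeping few data rows.

\begin{algorithm}[htb]
\caption{Carath\'eodory with Regularization Rows}\label{alg:frame}
\KwData{$\*A\in\R^{n\times m}$ with rows $\*a_i^T$; $\lambda>0$; $t_1,\dots,t_{m-1}$ with $|t_j|\ge\lambda$}
\KwResult{weights $\*u\in\R^n_{\ge0}$ and $\*v\in\R^{m-1}_{\ge0}$}
Let $\tau_1\ge\dots\ge\tau_m$ be the singular values of $\*A$, and $h:=|\{j:4n\tau_j^2>\lambda^2\}|$\;
Let the columns of $\*V\in\R^{m\times h}$ be the top $h$ right singular vectors, and $\*r_i:=\*a_i-\*V\*V^T\*a_i$\;
Apply Theorem \ref{thm:car}, with unit weights, to the vectors $(\*a_i;\*V^T\*a_i;\|\*r_i\|_2)$ for $i\in[n]$ and $(t_j\*e_j;\*0;0)$ for $j<m$, all in $\R^{m+h+1}$\;
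Return the new weights $\*u$ of the first family and $\*v$ of the second\;
\end{algorithm}

\paragraph{Algorithm Description:} At most $m+h+1$ rows survive, so each surviving regularization row leaves room for one fewer data row. A regularization row can be discarded only if the sum of the data rows moves by at least $\lambda$ in its coordinate. The $h+1$ appended coordinates keep the total movement small, so few regularization rows are discarded.

\begin{lemma}\label{lem:count}
Algorithm \ref{alg:frame} runs in time $O(nm^2+m^4\log n)$. Its output satisfies
\begin{equation}\label{eq:sum}
\sum_i u_i\*a_i+\sum_{j<m}v_jt_j\*e_j=\sum_i\*a_i+\sum_{j<m}t_j\*e_j
\end{equation}
and
\[
|\supp(\*u)|\le 2+5\sum_j\frac{\tau_j^2}{\tau_j^2+\lambda^2/n}.
\]
\end{lemma}

\begin{proof}
Line 3 preserves the sum of each of the three blocks. The first block gives \eqref{eq:sum}. Put $\boldsymbol\delta=\sum_i(u_i-1)\*a_i$. The second block gives $\*V^T\boldsymbol\delta=\*0$, so $\boldsymbol\delta=\sum_i(u_i-1)\*r_i$. The third gives $\sum_iu_i\|\*r_i\|_2=\sum_i\|\*r_i\|_2$. By the triangle and Cauchy--Schwarz inequalities,
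\begin{equation}\label{eq:drift}
\|\boldsymbol\delta\|_2^2\le\Big(2\sum_i\|\*r_i\|_2\Big)^2\le4n\sum_i\|\*r_i\|_2^2=4n\sum_{j>h}\tau_j^2 .
\end{equation}
Let $Z=\{j<m:v_j=0\}$. By \eqref{eq:sum}, $\delta_j=t_j$ for $j\in Z$, so $|Z|\lambda^2\le\|\boldsymbol\delta\|_2^2$. Among the at most $m+h+1$ surviving rows, exactly $m-1-|Z|$ are regularization rows. Hence, by \eqref{eq:drift} and the choice of $h$,
\[
|\supp(\*u)|\le2+h+|Z|\le2+\sum_j\min\Big\{1,\frac{4n\tau_j^2}{\lambda^2}\Big\}.
\]
The size bound follows because $\min\{1,4x\}\le5x/(1+x)$ for $x\ge0$.

Lines 1 and 2 take time $O(nm^2+m^3)$, by diagonalizing $\*A^T\*A$. Line 3 has $n+m-1$ vectors of dimension between $m+1$ and $2m+1$, and so takes time $O(nm+m^4\log n)$.
\end{proof}

\subsection{Regularized Regression}
We first recall the coresets of \cite{rs}. Choose integers $M_\alpha$, $\alpha\in[d+1]^p$, as follows. On the diagonal, $M_{(j,\dots,j)}=1$ for $j\le d$ and $M_{(d+1,\dots,d+1)}=0$. On every other class, the $M_\alpha$ are nonzero and sum to zero. For $\*q=(\*w;-1)$ we then have $\sum_\alpha M_\alpha\*q^\alpha=\|\*w\|_p^p$. The \emph{Kernelization} $\hat{\*X}$ consists of the rows of $\tilde{\*X}$ and the regularization rows $\lambda M_\alpha\*e_\alpha^T$.

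In \cite{rs} the off-diagonal $M_\alpha$ are $\pm1$. Such signs need not exist: for $p=6$ the class of $(1,1,2,2,2,2)$ has $15$ elements. Nonzero integers always exist, since a class $C$ can take one entry $1-|C|$ and all others $1$. Our results hold for every choice, including signs when they exist.

\begin{definition}\label{def:coreset}
An \emph{accurate coreset} is a choice of nonnegative weights $u_i,v_\alpha$ on the rows of $\hat{\*X}$ such that, for every $\*w\in\R^d$ and $\*q=(\*w;-1)$,
\begin{equation}\label{eq:acc}
\sum_iu_i(\*x_i^T\*w-y_i)^p+\lambda\sum_\alpha v_\alpha M_\alpha\*q^\alpha=\|\*X\*w-\*y\|_p^p+\lambda\|\*w\|_p^p .
\end{equation}
Its \emph{size} is $|\supp(\*u)|$.
\end{definition}

Algorithms 2 and 3 of \cite{rs} apply Carath\'eodory's theorem to the rows of $\hat{\*X}$. Up to normalization of the weights, their outputs are therefore of this form. As in \cite{rs}, the size counts only data points. The reweighted regularization term carries $O(d^p)$ further coefficients and need not be convex.

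Only the $d+1$ diagonal columns of $\tilde{\*X}$ restrict the weights of the data points.

\begin{lemma}\label{lem:diag}
A vector $\*u\in\R^n_{\ge0}$ extends to an accurate coreset $(\*u,\*v)$ if and only if
\begin{equation}\label{eq:diag}
\sum_iu_iy_i^p=\sum_iy_i^p\qquad\text{and}\qquad\sum_iu_ix_{ij}^p\le\sum_ix_{ij}^p+\lambda\quad\text{for all }j\in[d].
\end{equation}
In that case $\*v$ can be computed in time $O(nd^p)$.
\end{lemma}

\begin{proof}
We have $(\*x_i^T\*w-y_i)^p=\sum_\alpha\*z_i^\alpha\*q^\alpha$. The quantity $\*q^\alpha$ depends only on the class of $\alpha$, and distinct classes give distinct monomials in $\*w$, up to sign. So \eqref{eq:acc} says that, for every class $C$,
\[
\lambda\sum_{\alpha\in C}v_\alpha M_\alpha=\sum_{\alpha\in C}\Big(\lambda M_\alpha+\sum_i(1-u_i)\*z_i^\alpha\Big).
\]
For the diagonal classes, solvability with $v_\alpha\ge0$ is exactly \eqref{eq:diag}. On any other class $M_\alpha$ takes both signs, so the equation is solved by putting weight on a single $\alpha$ of the appropriate sign. All right-hand sides together take time $O(nd^p)$.
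\end{proof}

\subsubsection{Warm up: A Counterexample}
Splitting each sample into many smaller copies leaves the loss unchanged, but it shrinks the singular values of $\tilde{\*X}$. This refutes the printed bound.

\begin{theorem}\label{thm:lower}
Let $p$ be even, let $\lambda=1$, and let $n$ be a multiple of $d$. Let the dataset consist of $n/d$ copies of $(\*x;y)=(d/n)^{1/p}(\*e_j;1)$ for each $j\in[d]$. Then every accurate coreset has size at least $d/2$, while
\[
\sd(\mu)\le\frac{2^pd^2}{n\mu^2}\qquad\text{for all }\mu>0 .
\]
Consequently, if $K$ depends only on $p$ and $0<g(n)=o(\sqrt n)$, accurate coresets of size at most $K\big(1+\sd(\lambda/g(n))\big)$ do not always exist.
\end{theorem}

\begin{proof}
Let $U_j$ be $d/n$ times the total weight on the $j^{th}$ group of copies. Condition \eqref{eq:diag} reads $\sum_jU_j=d$ and $U_j\le2$. So at least $d/2$ groups carry weight. On the other hand,
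\[
\mu^2\,\sd(\mu)\le\sum_j\sigma_j^2=\sum_i\|\*z_i\|_2^{2p}=\frac{2^pd^2}{n}.
\]
For the last claim, fix $d>4K$ and take $n$ so large that $2^pd^2g(n)^2\le n$. The proposed bound is then at most $2K<d/2$.
\end{proof}

The case $g=1$ contradicts Theorems 3 and 5 of \cite{rs}, even if a constant is added to their bounds. For example, ridge regression with $n=4d^2$ has $\sd(\lambda)\le1$ and needs $d/2$ points. The proofs in \cite{rs} obtain $\sd(\lambda)$ as the squared Frobenius norm of a block of a column basis of $\hat{\*X}$, and then use it as the dimension in Carath\'eodory's theorem. That theorem requires the rank, and the rank of $\tilde{\*X}$ does not depend on $\lambda$.

Equation (3) of \cite{rs} suggests a different definition, in which the new regularization term is $\lambda\|\*I_c\*w\|_p^p$ for some square matrix $\*I_c$. This does not rescue the bound. Such a term has no linear part, so on the dataset above the coefficient of $w_j$ forces $U_j=1$ for every $j$. Under that definition $d$ points are needed for \emph{every} $\lambda$, although $\sd(\lambda)\to0$ as $\lambda\to\infty$.

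\subsubsection{Ridge Regression and $\ell_p$ Regularized $\ell_p$ Regression}
By Lemma \ref{lem:diag}, it suffices to run Algorithm \ref{alg:frame} on the diagonal columns. Ridge regression is the case $p=2$.

\begin{algorithm}[htb]
\caption{Coreset from the Diagonal Columns}\label{alg:reg}
\KwData{$\{(\*x_i;y_i)\}_{i=1}^n$, $\lambda>0$, even $p$}
\KwResult{an accurate coreset $(\*u,\*v)$}
Let $\*A\in\R^{n\times(d+1)}$ have rows $(x_{i1}^p,\dots,x_{id}^p,y_i^p)$\;
Obtain $\*u$ from Algorithm \ref{alg:frame} on $\*A$, with $t_1=\dots=t_d=\lambda$\;
Replace $\*u$ by the output of Theorem \ref{thm:car} on the rows of $\*A$ with weights $\*u$\;
Compute $\*v$ from $\*u$ by Lemma \ref{lem:diag}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For every dataset $\{(\*x_i;y_i)\}_{i=1}^n$, every even $p\ge2$ and every $\lambda>0$, Algorithm \ref{alg:reg} computes an accurate coreset of size at most
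\[
\min\big\{d+1,\;\;2+5\,\sd(\lambda/\sqrt n)\big\}
\]
in time $O(nd^p+d^4\log n)$.
\end{theorem}

\begin{proof}
After line 2, equation \eqref{eq:sum} holds with nonnegative weights, which gives \eqref{eq:diag}. The matrix $\*A$ consists of columns of $\tilde{\*X}$, so $\*A\*A^T\preceq\tilde{\*X}\tilde{\*X}^T$ and hence $\tau_j\le\sigma_j$ for all $j$. Lemma \ref{lem:count} therefore gives $|\supp(\*u)|\le2+5\,\sd(\lambda/\sqrt n)$. Line 3 keeps at most $d+1$ of these points and preserves $\*A^T\*u$, so \eqref{eq:diag} still holds. By Lemma \ref{lem:diag}, line 4 completes $\*u$ to an accurate coreset. Lines 1--3 take time $O(nd^2+d^4\log n)$ and line 4 takes $O(nd^p)$.
\end{proof}

Both changes to the printed size bound are necessary. The factor $\sqrt n$ has optimal order by Theorem \ref{thm:lower}. An additive constant is needed because $\sd(\lambda/\sqrt n)\to0$ as $\lambda\to\infty$, while \eqref{eq:diag} requires at least one point if $\*y\ne\*0$. On the dataset of Theorem \ref{thm:lower}, $\tilde{\*X}$ has rank $d$, so both terms of the minimum are within a constant factor of the lower bound $d/2$. For $d\ge2$ we have $d+1<d^p$, which confirms the claim in the abstract of \cite{rs} that fewer than $d^p$ points suffice.

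The printed dependence on $\lambda$ is valid under the other common normalization of the loss.

\begin{corollary}\label{cor:mean}
The loss $\frac1n\|\*X\*w-\*y\|_p^p+\lambda\|\*w\|_p^p$ has an accurate coreset of size at most $2+5\,\sd(\lambda)$, computable in the same time.
\end{corollary}

\begin{proof}
Multiply the loss by $n$, apply Theorem \ref{thm:main} with parameter $n\lambda$, and use $\sd(\sqrt n\,\lambda)\le\sd(\lambda)$.
\end{proof}

The algorithms of \cite{rs} preserve the sum of the rows of $\hat{\*X}$ in every coordinate, which is more than \eqref{eq:acc} asks. The spectral bound holds under this requirement too, at a higher running time.

\begin{corollary}
An accurate coreset of size at most $2+5\,\sd(\lambda/\sqrt n)$ that preserves the sum of the rows of $\hat{\*X}$ can be computed in time $O(nd^{2p}+d^{4p}\log n)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:count} with $\*A=\tilde{\*X}$ and $t_\alpha=\lambda M_\alpha$, listing the column $(d+1,\dots,d+1)$ last. The inner product of \eqref{eq:sum} with the vector $(\*q^\alpha)_\alpha$ is \eqref{eq:acc}.
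\end{proof}

\subsection{Generative Models}
Moment methods recover $k$ latent components from the average of whitened third-order moments \cite{aghkt}. In \cite{rs}, sample $i$ contributes a symmetric $k\times k\times k$ tensor $\mathcal T_i$, such as the third tensor power of the whitened sample, and the coreset must preserve the average of these tensors. The running time stated there does not involve $d$, so it excludes whitening. We likewise take the $\mathcal T_i$ as input. The argument below is that of \cite{rs}, and we claim nothing new in it.

\begin{theorem}[{\cite[Theorem 7 and Corollary 8]{rs}}]\label{thm:lvm}
Let $\mathcal T_1,\dots,\mathcal T_n$ be symmetric tensors on $\R^k$ of any fixed order $p\ge1$. In time $O(nk^p+k^{4p}\log n)$ one can compute weights $u_i\ge0$ of sum $1$, at most $\binom{k+p-1}{p}+1$ of them nonzero, with $\sum_iu_i\mathcal T_i=\frac1n\sum_i\mathcal T_i$. For $p=3$ this gives at most $\binom{k+2}{3}+1$ samples in time $O(nk^3+k^{12}\log n)$.
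\end{theorem}

\begin{proof}
A symmetric tensor is determined by its $\binom{k+p-1}{p}$ entries with nondecreasing indices. List these entries of each $\mathcal T_i$, append a coordinate equal to $1$, and apply Theorem \ref{thm:car} with weights $1/n$.
\end{proof}

Since the averaged tensor is unchanged, so are its contractions and its decompositions.

\section{Conclusion}
For the summed loss, the size of an accurate coreset is not bounded by a constant times $1+\sd(\lambda)$. It is bounded by $2+5\,\sd(\lambda/\sqrt n)$, and $\sqrt n$ cannot be replaced by a function of smaller order. The reason is that Carath\'eodory's theorem keeps an extra data point only by discarding a regularization row, and each discarded row costs $\lambda^2$ out of a budget set by the tail of the spectrum.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Fast Carath\'eodory}
\begin{proof}[Proof of Theorem \ref{thm:car}]
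Suppose that more than $m$ weights are positive. Among $m+1$ vectors of positive weight, find a linear dependence $\sum_ic_i\*b_i=\*0$ with some $c_i>0$. Replace $\*u$ by $\*u-\theta\*c$, where $\theta=\min\{u_i/c_i:c_i>0\}$. The weights stay nonnegative, the weighted sum is unchanged, and the support shrinks. This elimination step costs $O(m^3)$.

To reach the stated time we group the vectors, as in \cite{ll,mjf}. While the support has size $s>2m$, split it into $2m$ groups whose sizes differ by at most one. Treat the weighted sum of each group as one vector of weight $1$. At most $m$ elimination steps leave at most $m$ groups of positive weight. Multiply each $u_i$ by the new weight of its group; this preserves the weighted sum.

No group is more than twice as large as another, and at least half of the groups are removed. So a round leaves at most $2s/3$ vectors, at a cost of $O(sm+m^4)$. After $O(\log(2+n/m))$ rounds at most $2m$ vectors remain, and at most $m$ further elimination steps finish. The terms $sm$ sum geometrically to $O(nm)$.
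\end{proof}

\end{document}
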